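# Short Proofs for Learning Decision Trees and Multivariate Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision trees have been learned with membership queries by Fourier analysis, by lattice and automata methods, and by interpolation. Using interpolation, Bshouty and Mansour showed that any sum of Boolean terms can be learned with a *single* polynomial hypothesis that is accurate under *every* distribution that supports small terms.

This paper gives a short, self-contained proof of that theorem, over every field. The algorithm lists sets of variables whose mixed difference is nonzero on a random sample, and outputs the corresponding part of the expansion of the target at one more random point. It needs no exact learner, random restrictions, probability estimation or linear algebra. We also give short proofs of their zero-testing and exact interpolation theorems, and correct the converse of the latter.

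## 1 Introduction

Several methods learn decision trees with membership queries. The Fourier method of Kushilevitz and Mansour [KM93], which Jackson [J94] extended to DNF, fits a hypothesis to one distribution. The methods of Bshouty [Bs93] and of Beimel et al. [BBB+00] also use equivalence queries, or examples from the distribution, and return depth-3 formulas and automata respectively. Bshouty and Mansour [BM95] obtain, from membership queries alone, one polynomial that serves all constant bounded product distributions.

Their proof has several layers. A zero test is turned into an exact learner for polynomials with short terms. The target is randomly shifted, and its terms are divided into three size ranges. The exact learner is then run on many random restrictions, which must kill all the long terms while together preserving every short one. Later work on sparse polynomials [Bs22] also combines restrictions with an exact learner. The recent Möbius transform algorithms of [EKPR26] treat low-degree real polynomials under a non-cancellation assumption.

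We prove the following.

1. **The main theorem** ([BM95, Section 6], Theorem 3 below). A linear combination of $t$ Boolean terms, of any sizes and over any field, is learnable from membership queries in polynomial time. The output is one polynomial that is an $\epsilon$-approximation under all distributions that support small terms.

The whole argument is in Sections 2 and 3. It keeps two ideas from [BM95]: the random shift, and the observation that the omitted monomials are multiples of a few long terms.

The closest earlier algorithm is that of Awasthi, Feldman and Kanade [AFK13], who grow sets of variables by testing mixed differences, as we do. They use this search for sparse real polynomials under a given smooth distribution. They need a lower bound on the probability that a relevant difference is nonzero, estimates of that probability, a second degree cutoff to bound the search, and a final regression.

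Two observations let us avoid these steps and the layers of [BM95]. First, each term contributes at most $2^K$ to the expected number of nonzero differences of order at most $K$, *whatever its size*. So long terms need not be removed. Second, a difference that the sample is likely to miss is also likely to vanish at a fresh base point. So no zero test is needed.

We also reprove the two numbered theorems of [BM95], independently of item 1.

2. Let $\mathcal F$ have $q$ elements, and let $d\le\theta q$ for a constant $\theta<1$. Polynomials of degree at most $d$ in each variable, with at most $k$ variables per monomial, are zero-testable in polynomial time if and only if $k=O((q/d)\log(nd))$. Under this condition they are exactly learnable in time polynomial in $n$, $d$ and the number of monomials.

The learner of [BM95] builds a recursive tree of simulated oracles. Ours asks one nonadaptive batch of queries and intersects column spaces. It uses the Hankel factorization from Prony's method [BT88, KPRO16] and the variable-by-variable extension of [Z90]. Zero tests and interpolation were also related in [CDG+91, DG91].

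3. The condition on $k$ is necessary for exact learning in this time when $d=q-1$, and unnecessary when $d\le q-2$.

Theorem 2 of [BM95] asserts necessity in both cases, but its hard polynomials can have superpolynomially many monomials. Item 3 follows from our learner and bounds in the style of [CDG+91, RB91, KS96], which we prove in the appendix.

Logarithms are to base 2 and $[n]=\{1,\dots,n\}$. A field operation, or drawing a random field element, takes unit time. We do not optimize exponents.

## 2 Interpolation at a Random Point

Let $\mathcal F$ be any field and $f:\{0,1\}^n\to\mathcal F$. Write $x\oplus R$ for $x$ with the bits in $R$ flipped. For $S\subseteq[n]$, the *mixed difference*

$$\Delta_Sf(x)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}f(x\oplus R)$$

can be computed with $2^{|S|}$ membership queries.

Given a base point $a$, let $y_i=x_i$ if $a_i=0$ and $y_i=1-x_i$ if $a_i=1$. Put $y^S=\prod_{i\in S}y_i$. Then

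$$f(x)=\sum_{S\subseteq[n]}\Delta_Sf(a)\,y^S. \tag{1}$$

Indeed, at $x=a\oplus U$ the right side is $\sum_{S\subseteq U}\Delta_Sf(a)$, which equals $f(a\oplus U)$ by inclusion–exclusion.

A *term* $T$ is a product of literals $x_i$ or $1-x_i$ on distinct variables. Let $V_T$ be the set of indices of these variables, and call $|V_T|$ the *size* of $T$. Let $B_T(x)\subseteq V_T$ index the literals that are false at $x$. Then

$$\Delta_ST(x)\ne0\quad\Longrightarrow\quad B_T(x)\subseteq S\subseteq V_T. \tag{2}$$

For if $S$ contains an index outside $V_T$, the summands cancel in pairs, and if $S$ omits an index of $B_T(x)$, they are all zero.

Now let $f=\lambda_1T_1+\dots+\lambda_tT_t$ with $\lambda_i\in\mathcal F$. For uniform $x$, put

$$p(S)=\Pr_x[\Delta_Sf(x)\ne0].$$

**Lemma 1.** For every $K$:

(a) $\sum_{|S|\le K}p(S)\le t2^K$.

(b) If $S'\subseteq S$ and $|S|\le K$, then $p(S')\ge 2^{-K}p(S)$.

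**Proof.** (a) If $\Delta_Sf(x)\ne0$, then $\Delta_ST(x)\neq 0$ for one of the $t$ terms $T$. By (2), only $2^{|V_T|}$ sets $S$ are possible for a given $T$. Each of them with $|S|\le K$ contains $B_T(x)$ with probability $2^{|S|-|V_T|}\le2^{K-|V_T|}$.

(b) The value $\Delta_Sf(x)$ is a signed sum of the at most $2^K$ values $\Delta_{S'}f(x\oplus R)$ with $R\subseteq S\setminus S'$. Each is nonzero with probability $p(S')$. $\square$

## 3 The Algorithm for the Boolean Domain

Given $t$, a number $L\ge0$ and $0<\delta<1$, put

$$K=\lceil 3(L+\log(2t/\delta))\rceil,\qquad m=\lceil 2tK4^K/\delta\rceil .$$

1. Draw independent uniform points $b_1,\dots,b_m\in\{0,1\}^n$. Say that $S$ is *seen* if $\Delta_Sf(b_j)\neq0$ for some $j$.
2. Start with $\mathcal S=\{\emptyset\}$. For each $S$ that enters $\mathcal S$ with $|S|<K$, and each $i\notin S$, add $S\cup\{i\}$ to $\mathcal S$ if it is seen.
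3. Draw a fresh uniform base point $a$ and output
$$h=\sum_{S\in\mathcal S}\Delta_Sf(a)\,y^S.$$

**Claim 1.** The expected running time is $poly(n,t,2^L,1/\delta)$. With probability at least $1-\delta$ there is a DNF $\varphi$ with at most $t$ terms, each of size greater than $L$, such that $h(x)\ne f(x)$ implies $\varphi(x)=1$.

**Proof.** A set $S$ is seen with probability at most $mp(S)$, so Lemma 1(a) gives $\mathbf E|\mathcal S|\le1+mt2^K$. Each member of $\mathcal S$ costs $O(nm2^K)$ queries, and $2^K\le16(2^Lt/\delta)^3$. This proves the time bound.

Call a term of $f$ *short* if its size is at most $K$, and *long* otherwise. We show that each of the following fails with probability at most $\delta/2$.

**(i)** *If $S\subseteq V_T$ for a short term $T$ and $\Delta_Sf(a)\ne0$, then $S\in\mathcal S$.*

Fix one of the at most $t2^K$ sets $S$ contained in some short $V_T$. Fix also a chain from $\emptyset$ to $S$ that adds one element at a time. If $S\notin\mathcal S$, one of the at most $K$ nonempty sets of the chain is unseen. By Lemma 1(b) and the independence of $a$ from $\mathcal S$,

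$$\Pr[\Delta_Sf(a)\ne0\text{ and }S\notin\mathcal S]\ \le\ p(S)\cdot Ke^{-mp(S)/2^K}\ \le\ \frac{K2^K}{m},$$

where the last step uses $ue^{-u}\le1$. The sum over these sets is at most $tK4^K/m\le\delta/2$.

**(ii)** *Every long term $T$ has $|B_T(a)|>L$.*

The literals of $T$ are false at $a$ independently, each with probability $1/2$. By Markov's inequality and $(3/4)^3<1/2$,

$$\Pr[|B_T(a)|\le L]\le2^L\,\mathbf E\,2^{-|B_T(a)|}=2^L(3/4)^{|V_T|}\le2^{L-K/3}\le\frac{\delta}{2t}.$$

The sum over the long terms is at most $\delta/2$.

Assume (i) and (ii), and take

$$\varphi=\bigvee_{T\text{ long}}y^{B_T(a)}.$$

Its terms have size greater than $L$ by (ii). Suppose $h(x)\ne f(x)$. By (1), some $S\notin\mathcal S$ has $\Delta_Sf(a)\ne0$ and $y^S=1$ at $x$. By (2), some term $T$ of $f$ has $B_T(a)\subseteq S\subseteq V_T$. This term is long by (i), and $y^{B_T(a)}=1$ at $x$. Hence $\varphi(x)=1$. $\square$

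The main theorem is the case $L=c\log(t/\epsilon)$, as recorded in Section 6.

## 4 From Test Points to Exact Learning over any Field

In this section and the next, queries range over $\mathcal F^n$, where $|\mathcal F|>d$. The target is

$$f=\sum_{\alpha\in I}c_\alpha x^\alpha,\qquad I\subseteq\{0,\dots,d\}^n,\quad |I|\le t,\quad c_\alpha\ne0.$$

Write $z*z'$ for the coordinatewise product.

**Claim 2.** Suppose we can sample a distribution on $\mathcal F^n$ under which every nontrivial linear combination of the monomials of $f$ is nonzero with probability at least $\rho$. Then $f$ can be identified with probability at least $1-\delta$, by nonadaptive queries, in time $poly(n,d,t,1/\rho,1/\delta)$.

**Proof.** Sample $z_1,\dots,z_m$, where $m=\lceil t/(\rho\delta)\rceil$, and let $u_\alpha$ be the column vector $(z_1^\alpha,\dots,z_m^\alpha)^\top$. As long as the monomials of $f$ satisfy a linear relation on the points drawn so far, the next point breaks that relation with probability at least $\rho$. The space of relations starts with dimension at most $t$, so it becomes zero after at most $t/\rho$ points in expectation. By Markov's inequality, the $u_\alpha$ with $\alpha\in I$ are independent with probability at least $1-\delta$. Assume that they are.

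Let $f_{l,e}$ be the part of $f$ whose monomials have $\alpha_l=e$. Its value at $x$ is the coefficient of $s^e$ in $f(x_1,\dots,sx_l,\dots,x_n)$, which univariate interpolation finds with $d+1$ queries. So we can compute the matrices

$$\big(f_{l,e}(z_i*z_j)\big)_{i,j\le m}=\sum_{\alpha\in I:\ \alpha_l=e}c_\alpha u_\alpha u_\alpha^\top=UCU^\top.$$

Here $U$ has these $u_\alpha$ as its columns, and $C$ is the diagonal matrix of their coefficients. Since $CU^\top$ is surjective, the column space is

$$W_{l,e}=\operatorname{span}\{u_\alpha:\alpha\in I,\ \alpha_l=e\}.$$

By independence, $W_{1,e_1}\cap\dots\cap W_{l,e_l}\ne\{0\}$ exactly when some $\alpha\in I$ begins with $(e_1,\dots,e_l)$. There are at most $t$ such prefixes of each length. Extending them one coordinate at a time therefore finds $I$ with at most $nt(d+1)$ intersections. Finally, the $c_\alpha$ are the unique solution of $\sum_{\alpha\in I} c_\alpha u_\alpha=(f(z_i))_{i\le m}$. $\square$

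## 5 Zero-testing and Learning $MUL_{\mathcal F}(n,k,t,d)$

Let $MUL_{\mathcal F}(n,k,t,d)$ consist of the polynomials in $n$ variables with at most $t$ monomials, at most $k$ variables in each monomial, and degree at most $d$ in each variable. A star in place of $t$ removes that bound.

Let $|\mathcal F|=q$, $n\ge2$, $k\le n$ and $1\le d\le\theta q$ for a constant $\theta<1$. Consider the condition

$$k=O\Big(\frac qd(\log n+\log d)\Big). \tag{3}$$

The algorithms below are randomized, use only membership queries, and may err with probability $1/3$.

**Theorem 1.** $MUL_{\mathcal F}(n,k,\star,d)$ has a zero test running in time $poly(n,d)$ if and only if (3) holds.

**Theorem 2.** If (3) holds, then $MUL_{\mathcal F}(n,k,t,d)$ is exactly learnable in time $poly(n,d,t)$. As for the converse:

(a) Learning $MUL_{\mathcal F}(n,k,\star,d)$ with $poly(n,d)$ queries requires (3).

(b) If $d=q-1$, learning in time $poly(n,d,t)$ requires (3), already for $t=n$.

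(c) If $d\le q-2$, learning in time $poly(n,d,t)$ is possible for every $k$.

Part (a) is the converse addressed by the argument in [BM95]. The appendix proves both theorems.

## 6 PAC-learning Sums of Terms with Membership Queries

We return to the Boolean domain. Distributions that support small terms are formalized in [BM95] as follows.

**Definition 1.** A distribution on $\{0,1\}^n$ belongs to $\mathcal D_{c,t,\epsilon}$ if it gives probability at most $\epsilon$ to every DNF with at most $t$ terms, each of size greater than $c\log(t/\epsilon)$.

**Theorem 3 (Main Theorem).** Fix $c>0$ and any field $\mathcal F$. Given $t$, numbers $\epsilon,\delta\in(0,1)$, and membership queries to a linear combination $f$ of $t$ Boolean terms, one can compute in time $poly(n,t,1/\epsilon,1/\delta)$ a polynomial $h$ such that, with probability at least $1-\delta$,

$$\Pr_D[h\ne f]\le\epsilon\qquad\text{simultaneously for all }D\in\mathcal D_{c,t,\epsilon}.$$

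**Proof.** Apply Claim 1 with $L=c\log(t/\epsilon)$ and with $\delta/2$ in place of $\delta$. Neither $h$ nor $\varphi$ depends on $D$, and $\Pr_D[h\ne f]\le\Pr_D[\varphi=1]\le\epsilon$.

For a worst-case time bound, stop after $2/\delta$ times the bound on the expected time. This adds at most $\delta/2$ to the failure probability. Writing $h$ in ordinary monomials multiplies its size by at most $2^K$. $\square$

Suppose a product distribution has all marginals in $[\beta,1-\beta]$ for a constant $\beta>0$. It satisfies a term of size $s$ with probability at most $(1-\beta)^s$. It therefore lies in $\mathcal D_{c,t,\epsilon}$ for $c=-1/\log(1-\beta)$ and all $t,\epsilon$, so one hypothesis serves all such distributions.

The applications in [BM95] follow at once. A decision tree with $t$ leaves labelled from $\mathcal F$ is a linear combination of $t$ terms. By inclusion–exclusion, a DNF with $s$ terms, no $j$ of which hold together, is a linear combination of at most $s^{j-1}$ terms. Sums of such functions are covered as well, and over the binary field these are their Xors.

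Finally, if all terms have size at most $L$, there are no long terms, so $\varphi$ is empty and $h=f$. Trees of depth $O(\log n)$ are thus learned exactly.

## 7 Appendix

Put $\rho=(1-d/q)^k$. Since

$$\frac{dk}{q}\le\ln\frac1\rho\le\frac{dk}{(1-\theta)q},$$

condition (3) says exactly that $1/\rho\le poly(n,d)$.

**Proof of Theorem 1, Upper Bound.** Let $A\subseteq\mathcal F$ be finite with $|A|>d$, and let $0\ne g\in MUL_{\mathcal F}(n,k,\star,d)$. We show by the usual induction on $n$ [S80] that

$$\Pr_{x\in A^n}[g(x)\ne0]\ge(1-d/|A|)^k. \tag{4}$$

This is clear for constants. Otherwise, take a variable $x_i$ that occurs in $g$, and let $g'$ be the coefficient of its highest power. The monomials of $g'$ have at most $k-1$ variables. Wherever $g'\ne0$, at most $d$ values of $x_i$ make $g$ vanish. Applying the induction hypothesis to $g'$ proves (4).

With $A=\mathcal F$, it follows that $\lceil2/\rho\rceil$ uniform queries give a zero test. $\square$

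**Proof of Theorem 1, Lower Bound.** Suppose a random nonzero target $g$ satisfies $\Pr_g[g(x)\ne0]\le\eta$ at every point $x$. Fix the coins of a test that makes at most $Q$ queries. Its runs on $0$ and on $g$ agree unless $g$ is nonzero at a point queried in the run on $0$. Its acceptance probabilities therefore differ by at most $Q\eta$, so

$$Q\ge\frac1{3\eta}. \tag{5}$$

We use a random version of the hard polynomial of [BM95]. Choose independent uniform $d$-element sets $\Gamma_1,\dots,\Gamma_k\subseteq\mathcal F$, and let

$$g=\prod_{i\le k}\prod_{\gamma\in\Gamma_i}(x_i-\gamma).$$

Then (5) applies with $\eta=\rho$. $\square$

**Proof of Theorem 2.** The learner is Claim 2, with uniform points and the bound (4). Part (a) follows from (5), because a learner is also a zero test.

(b) Here $q\le1/(1-\theta)$, so (3) reads $k=O(\log n)$. Put $r=\lfloor\log n\rfloor$; we may assume $k\ge r$. For a uniform $r$-element set $R\subseteq[k]$, take the polynomial (compare [CDG+91, RB91])

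$$g=\prod_{i\in R}(1-x_i^{q-1})\prod_{i\in[k]\setminus R}x_i.$$

It has $2^r\le n$ monomials, and $g(x)\ne0$ exactly when $R=\{i\le k:x_i=0\}$. By (5), $3Q\ge\binom kr\ge(k/r)^r$. If $Q\le poly(n)=2^{O(r)}$, then $k=O(r)$.

(c) Let $G=(\mathcal F\setminus\{0\})^n$ and $0\ne g\in MUL_{\mathcal F}(n,n,t,d)$. We bound the number of nonzeros of $g$ (compare [KS96]) by the translation argument familiar from uncertainty principles on finite groups.

Since $d<q-1$, the bound (4) shows that $g$ is nonzero somewhere on $G$. Its translates $x\mapsto g(z*x)$, for $z\in G$, therefore have no common zero in $G$. They lie in the span of the monomials of $g$, so some set of at most $t$ translates spans them all. This set also has no common zero in $G$. Each translate is nonzero at as many points of $G$ as $g$ is. Hence $g$ is nonzero on at least a $1/t$ fraction of $G$.

Now apply Claim 2, with uniform points of $G$ and with $1/t$ in place of $\rho$. $\square$
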